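\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\ve}{\varepsilon}
\newcommand{\cf}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\Gm}{\Gamma}
\newcommand{\Dl}{\Delta}
\newcommand{\Et}{E_{t-1}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{Th}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Recursive Parameter Estimation:\\ Convergence with Increasing Matrix Normalisers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend Sharia's convergence theorem for recursive estimators to procedures whose normalising matrix accumulates information along the path. Identifiability is required only cumulatively, and no truncation is used. For predictable normalisers with small relative increments we find the exact threshold for the drift that guarantees convergence. The results give robust recursive estimators that are strongly consistent for autoregressions with unit roots and heavy tails.
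\end{abstract}

\section{Introduction}

An $M$-estimator of a parameter $\theta\in\R^m$, based on observations $X_1,\dots,X_t$, is a root of an equation $\sum_{s\le t}\psi_s(v)=0$. For i.i.d.\ data one takes $\psi_s(v)=\psi(X_s,v)$. For dependent data $\psi_s$ may involve the whole past, and the conditional score gives the maximum likelihood estimator. When the data arrive one at a time, solving the equation is usually replaced by the recursion
\begin{equation}\label{old}
\hat\theta_t=\hat\theta_{t-1}+\Gm_t^{-1}\psi_t(\hat\theta_{t-1}),\qquad t\ge1 .
\end{equation}
The standard choice of the matrix $\Gm_t$ is the conditional Fisher information.

Write $\Et$ for expectation given the past, and put $b_t(u)=\Et\psi_t(\theta+u)$. Sharia \cite[Theorem 3.1]{S} proved that, for a predictable $\Gm_t$, the estimator \eqref{old} is strongly consistent from every starting point if
\begin{description}
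\item[(C1)] $u^T\Gm_t^{-1}b_t(u)<0$ for $u\ne0$;
\item[(C2)] $\sum_t\inf_{\ve\le\|u\|\le1/\ve}|u^T\Gm_t^{-1}b_t(u)|=\infty$ for $0<\ve<1$;
\item[(C3)] $\Et\|\Gm_t^{-1}\psi_t(\theta+u)\|^2\le B_t(1+\|u\|^2)$ with predictable $B_t$ and $\sum_tB_t<\infty$.
\end{description}
(The normaliser may depend on the current estimate, and is then evaluated at $\theta+u$.)

These conditions leave out important models, for three reasons. First, the estimating function supplies the sign of $u^Tb_t(u)$, and a matrix factor can destroy this sign. Secondly, (C2) asks individual observations to be informative in all directions. In a regression or autoregression with $m\ge2$ the function $b_t$ vanishes on a hyperplane, so every term in (C2) is zero. Thirdly, the Fisher information may itself be unsuitable. With a bounded score and a unit root it grows so fast that \eqref{old} can travel only a finite distance (see Section 4.4).

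We therefore study the procedures
\begin{equation}\label{rec}
\Gm_t=\Gm_{t-1}+H_t(\hat\theta_{t-1}),\qquad
\hat\theta_t=\hat\theta_{t-1}+\Gm_t^{-1}\psi_t(\hat\theta_{t-1}),
\end{equation}
where $H_t(v)$ is nonnegative definite and may depend on $X_t$. Examples are the one-step Fisher information and the observed Hessian of a convex criterion. Every procedure \eqref{old} has this form: absorb its normaliser into $\psi_t$, and take $H_t=0$ and $\Gm_0$ the identity.

The theorem of \cite{S} was extended to truncated procedures by Sharia \cite{S14}. Sharia and Zhong \cite{SZ} allowed a predictable time dependent Lyapunov function and applied it to recursive least squares. For least squares the benchmark is the theorem of Lai and Wei \cite{LW}: if the errors have bounded conditional moments of an order above two, it suffices that $\lmin(\Gm_t)\to\infty$ and $\log\lmax(\Gm_t)=o(\lmin(\Gm_t))$. Zhang, Zhao and Guo \cite{ZZG} reached this condition for a nonlinear recursion with binary observations (see also \cite{ZG,ZWZ}), and Wang et al.\ \cite{W} studied a one-pass Huber regression. These nonlinear procedures are projected onto a compact set known to contain $\theta$.

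Arguments of the Lai--Wei type need a drift bound $u^Tb_t(u)\le-\kappa\,u^TH_tu$ with $\kappa$ at least $1/2$. The same constant appears in the positive real condition of Ljung \cite{L} and in \cite[Corollary 3.12]{SZ}. When $\Gm_t/t$ has a positive definite limit, averaging arguments work with any $\kappa>0$ (see Ljung and S\"oderstr\"om \cite{LS}). We know of no earlier result that locates the threshold between these two cases.

Section 2 fixes the notation. Section 3 contains two main results. Theorem 3.1 includes the theorem of \cite{S} as the case $H_t=0$, and gives convergence of the untruncated procedure \eqref{rec} under a cumulative condition of Lai--Wei type. Theorem 3.3 shows that the exact threshold for $\kappa$ is $\frac12(1-1/\Lambda)$, where $\Lambda$ measures the length of the path $t\mapsto\Gm_t$ in the cone of positive definite matrices. Section 4 treats regression with unbounded regressors and no moment assumptions, autoregressions with unit roots, and the Student example of \cite{S}. Asymptotic efficiency is not studied here.

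\section{Basic model, notation and preliminaries}

The observations $X_t$ are adapted to a filtration $(\cf_t)_{t\ge0}$ on a space carrying probability measures $P^\theta$, $\theta\in\R^m$. A process is predictable if its value at time $t$ is $\cf_{t-1}$-measurable. The symbol $\Et$ denotes integration with respect to a regular conditional distribution given $\cf_{t-1}$ under $P^\theta$, so predictable arguments may be substituted under it.

The vector $\psi_t(v)$ and the symmetric nonnegative definite matrix $H_t(v)$ are $\cf_t\otimes\mathcal B(\R^m)$-measurable, and $\Et\|\psi_t(v)\|<\infty$. The point $\hat\theta_0$ and the positive definite matrix $\Gm_0$ in \eqref{rec} are arbitrary and non-random. For symmetric matrices, $A\le B$ means that $B-A$ is nonnegative definite. The identity matrix is $\mathbf 1$. Put
\[
\Dl_t=\hat\theta_t-\theta,\qquad \|u\|_t^2=u^T\Gm_tu,\qquad N_t=1+\log\frac{\det\Gm_t}{\det\Gm_0}.
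\]
The sequence $N_t$ is bounded if and only if $\Gm_t$ is. For $u\in\R^m$, with $\psi=\psi_t(\theta+u)$ and $H=H_t(\theta+u)$, define
\begin{align*}
d_t(u)&=-u^Tb_t(u), & n_t(u)&=\Et\tr\{(\Gm_{t-1}+H)^{-1}H\},\\
S_t(u)&=u^THu+\psi^T(\Gm_{t-1}+H)^{-1}\psi, & Z_t(u)&=2u^T\psi+S_t(u).
\end{align*}
Thus $d_t$ measures the pull towards $\theta$, and $n_t$ is the expected leverage of the new observation. Expanding the square in \eqref{rec} gives
\begin{equation}\label{id}
\|\Dl_t\|_t^2=\|\Dl_{t-1}\|_{t-1}^2+Z_t(\Dl_{t-1}).
\end{equation}
Applying $1-1/x\le\log x$ to the eigenvalues of $\Gm_{s-1}^{-1}\Gm_s$ gives
\begin{equation}\label{det}
1+\sum_{s\le t}\tr\{\Gm_s^{-1}(\Gm_s-\Gm_{s-1})\}\le N_t .
\end{equation}
The joint use of \eqref{id} and \eqref{det} comes from Lai and Wei \cite{LW}. For normalisers built from observed gradients it is used by Hazan, Agarwal and Kale \cite{HAK}.

\medskip\noindent
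{\bf Convention.} {\it The value $\theta$ is fixed. Relations between random variables hold $P^\theta$-almost surely, and the exceptional set does not depend on $u$. The constants implied by $O(\cdot)$, and the time from which a property holds ``eventually'', may be random. The letter $C$ denotes non-random constants that may change from line to line.}

\section{Main results}

For a set $U\subset\R^m$ define
\[
\Phi_t(U)=\inf_{\|y\|=1}\ \sum_{s=1}^t\ \inf_{u\in U}\big\{d_s(u)+y^TH_s(\theta+u)y\big\}.
\]
Let $U_\ve=\{u:\ve\le\|u\|\le1/\ve\}$ on the event that $\Gm_t$ is bounded, and let $U_\ve=\R^m$ on its complement.

\begin{Th}
Let $r>1$ and suppose that
\begin{description}
\item[(A1)] $u^Tb_t(u)\le0$ for all $u$ and $t$;
\item[(A2)] $\Phi_t(U_\ve)/N_t^r\to\infty$ for each $\ve\in(0,1)$;
\item[(A3)] there are constants $c<2$ and $K\ge0$, and a predictable process $B_t\ge0$ with $\sum_tB_t<\infty$, such that for all $u$ and $t$
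\[
\Et S_t(u)\le c\,d_t(u)+Kn_t(u)+B_t(1+\|u\|_{t-1}^2).
\]
\end{description}
Then the estimator \eqref{rec} is strongly consistent. On the event where $\Phi_t(\R^m)/N_t^r\to\infty$,
\begin{equation}\label{rate}
\|\hat\theta_t-\theta\|^2=O\big(N_t^r/\Phi_t(\R^m)\big).
\end{equation}
The theorem also holds with $r=1$ if, in addition,
\begin{description}
\item[(A4)] for some $q\in(1,2]$, the variable $\eta=Z_t(u)-\Et Z_t(u)$ satisfies, for all $u$ and $t$,
\[
\Et\min(\eta^2,|\eta|^q)\le C\{d_t(u)+n_t(u)\}.
\]
\end{description}
\end{Th}

The proof rests on Theorem 3.2 below. We first compare the conditions with earlier ones.

\begin{rem}{\rm
Write \eqref{old} in the form \eqref{rec} with $H_t=0$ and $\Gm_0=\mathbf 1$. Then $N_t=1$ and $n_t=0$. Condition (A1) is (C1) with a non-strict inequality, (A2) is (C2), and (A3) with $c=0$ is (C3). So Theorem 3.1 contains \cite[Theorem 3.1]{S}, with no additional assumption.

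In general, an observation contributes to (A2) in either of two ways. It may pull the estimator towards $\theta$, or it may add information in the direction $y$. The infimum over directions is taken after summation, so different observations may serve different directions.}
\end{rem}

\begin{rem}{\rm
Consider least squares in the model $X_t=\theta^Tx_t+\xi_t$, with predictable $x_t$, $\Et\xi_t=0$ and $\Et|\xi_t|^{2q}\le C$. Here $\psi_t(v)=x_t(X_t-v^Tx_t)$ and $H_t=x_tx_t^T$. Hence
\[
d_t=(u^Tx_t)^2,\qquad n_t=x_t^T\Gm_t^{-1}x_t,\qquad \Et S_t=(1+n_t)d_t+n_t\Et\xi_t^2 .
\]
If $n_t\to0$, then (A3) holds with $c=3/2$ and finitely many non-zero $B_t$. Condition (A4) holds because $\eta=2(1-n_t)u^Tx_t\xi_t+n_t(\xi_t^2-\Et\xi_t^2)$. Also $\Phi_t(\R^m)=\lmin(\sum_{s\le t}x_sx_s^T)$, so (A2) with $r=1$ is the condition of Lai and Wei. Their Example 1 in \cite{LW} shows that it cannot be relaxed to $\liminf\Phi_t(\R^m)/N_t>0$.}
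\end{rem}

\begin{rem}{\rm
The function $\min(z^2,|z|^q)$ lies between constant multiples of the convex function $(1+z^2)^{q/2}-1$. By Jensen's inequality it is therefore enough to verify (A4) with any predictable quantity in place of $\Et Z_t(u)$.}
\end{rem}

The next bound needs no identifiability condition.

\begin{Th}
Under {\rm(A1)} and {\rm(A3)},
\begin{equation}\label{energy}
\|\Dl_t\|_t^2+\sum_{s\le t}\{d_s(\Dl_{s-1})+n_s(\Dl_{s-1})\}=O(N_t^r)
\end{equation}
for every $r>1$, and $\|\Dl_t\|_t$ converges on the event that $\Gm_t$ is bounded. If {\rm(A4)} holds as well, \eqref{energy} holds with $r=1$.
\end{Th}

\noindent{\bf Proof.}
Omit the argument $\Dl_{t-1}$ from $d_t$, $n_t$ and $Z_t$, and put
\[
V_t=\|\Dl_t\|_t^2,\qquad D_t=\sum_{s\le t}d_s,\qquad \bar N_t=1+\sum_{s\le t}n_s .
\]
The last two processes are predictable and nondecreasing. The traces in \eqref{det} lie in $[0,m]$, so Lemma A2(a) gives $\bar N_t=O(N_t)$. By \eqref{id} and (A3),
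\begin{equation}\label{drift}
\Et V_t\le V_{t-1}-(2-c)d_t+Kn_t+B_t(1+V_{t-1}).
\end{equation}
Therefore $Y_t=\{V_t+(2-c)D_t\}/\bar N_t^r$ satisfies
\[
\Et Y_t\le(1+B_t)Y_{t-1}+B_t+Kn_t/\bar N_t^r .
\]
For $r>1$ we have $\sum_tn_t/\bar N_t^r\le\int_1^\infty x^{-r}dx<\infty$. By Lemma A1(a), $Y_t$ converges, and \eqref{energy} follows. If $\Gm_t$ is bounded, then $\bar N_t$ and $D_t$ have finite limits, and hence so has $V_t$.

Now assume (A4). Put $\eta_t=Z_t-\Et Z_t$ and $T_t=\bar N_t+D_t\ge1$. Treating the cases $|\eta_t|\le1$ and $|\eta_t|>1$ separately, we get
\[
\min(\eta_t^2/T_t^2,\ |\eta_t|/T_t)\le T_t^{-q}\min(\eta_t^2,|\eta_t|^q).
\]
The conditional expectation of the right side is at most $C(T_t-T_{t-1})/T_t^q$, which is summable. By Lemma A1(b), $\sum_t\eta_t/T_t$ converges. Summation by parts shows that $\sum_{s\le t}\eta_s$ is $o(T_t)$ if $T_t\to\infty$, and is bounded otherwise. In both cases it is at most $\frac12(2-c)T_t+O(1)$. Summing \eqref{id} and using \eqref{drift}, we obtain
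\[
V_t+\tfrac12(2-c)D_t\le O(\bar N_t)+\sum_{s\le t}B_sV_{s-1}.
\]
Since $\bar N_t$ is nondecreasing and $\sum_sB_s<\infty$, Gronwall's inequality shows that the left side is $O(\bar N_t)$. $\diamondsuit$

\medskip\noindent{\bf Proof of Theorem 3.1.}
In the definition of $\Phi_t(\R^m)$, take $u=\Dl_{s-1}$ in the $s$th term, and let $y$ be an eigenvector for $\lmin(\Gm_t)$. This gives
\begin{equation}\label{Phi}
\Phi_t(\R^m)\le D_t+\lmin(\Gm_t).
\end{equation}
By Theorem 3.2, $D_t=O(N_t^r)$. Hence, where $\Phi_t(\R^m)/N_t^r\to\infty$, we have $\lmin(\Gm_t)\ge\frac12\Phi_t(\R^m)$ eventually. As $\|\Dl_t\|^2\le V_t/\lmin(\Gm_t)$, this proves \eqref{rate}. In particular $\Dl_t\to0$ on the event that $\Gm_t$ is unbounded.

On the complementary event $D_t$ is bounded and $V_t$ converges. Suppose that its limit is positive. Then, for some rational $\ve$, $\Dl_t\in U_\ve$ eventually. The substitution $u=\Dl_{s-1}$ is then allowed in all but finitely many terms of $\Phi_t(U_\ve)$. So $\Phi_t(U_\ve)$ is bounded, contrary to (A2). Thus $V_t\to0$, and $\Dl_t\to0$ because $\Gm_t\ge\Gm_0$. $\diamondsuit$

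\bigskip
The restriction $c<2$ in (A3) corresponds to $\kappa>1/2$ in the drift bound of the Introduction. We now determine how far $\kappa$ can be lowered for a given normaliser. In the rest of this section $H_t$ is predictable and does not depend on $v$, so that \eqref{rec} is the recursion \eqref{old}. Assume that
\begin{equation}\label{small}
\lmin(\Gm_t)\to\infty,\qquad \mu_t:=\lmax(\Gm_{t-1}^{-1}H_t)\to0 .
\end{equation}
For positive definite $A\le B$, let
\[
\rho(A,B)=\log\max_{y\ne0}\frac{y^TBy}{y^TAy}.
\]
This is the distance between $A$ and $B$ in the metric of Thompson \cite{T}. It satisfies the triangle inequality, and
\begin{equation}\label{rho}
\rho(A,B)\le\log(\det B/\det A)\le m\rho(A,B).
\end{equation}
For a rational $\ve>0$ put $\nu_0=0$ and $\nu_{k+1}=\min\{t>\nu_k:\rho(\Gm_{\nu_k},\Gm_t)\ge\ve\}$. Thus the block $(\nu_k,\nu_{k+1}]$ ends as soon as the normaliser has grown by the factor $e^\ve$ in some direction. Define
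\[
\Lambda=\sup_{\ve}\ \limsup_{k\to\infty}\ \frac{k\ve}{\log\lmin(\Gm_{\nu_k})}.
\]
Since $\rho(\Gm_{t-1},\Gm_t)=\log(1+\mu_t)$, relations \eqref{small} and \eqref{rho} give
\begin{equation}\label{block}
\rho(\Gm_{\nu_k},\Gm_{\nu_{k+1}})\to\ve,\qquad
\ve\le\sum_{\nu_k<t\le\nu_{k+1}}\mu_t\le2m\ve\quad\mbox{eventually}.
\end{equation}
The triangle inequality and \eqref{rho} then yield
\begin{equation}\label{bounds}
1\le\limsup_t\frac{\log\lmax(\Gm_t)}{\log\lmin(\Gm_t)}\le\Lambda\le\limsup_t\frac{\log\det\Gm_t}{\log\lmin(\Gm_t)} .
\end{equation}
Consider the following conditions, for all $u$ and $t$:
\begin{description}
\item[(B1)] $u^Tb_t(u)\le-\kappa\,u^TH_tu$;
\item[(B2)] for some constant $K$, with $b=b_t(u)$ and $\psi=\psi_t(\theta+u)$,
\[
b^T\Gm_t^{-1}b\le K\mu_t^2\|u\|_t^2,\qquad
\Et\,\psi^T\Gm_t^{-1}\psi\le K\mu_t(1+\mu_t\|u\|_t^2).
\]
\end{description}
Condition (B2) is a linear growth condition; see Section 4.1.

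\begin{Th}
Assume \eqref{small}, let $0<\kappa\le1/2$, and put
\[
\chi=\limsup_{t\to\infty}\frac{\log\|\hat\theta_t-\theta\|^2}{\log\lmin(\Gm_t)},\qquad
\kappa^*=\frac12\Big(1-\frac1\Lambda\Big).
\]
\begin{description}
\item[(i)] If {\rm(B1)} and {\rm(B2)} hold and $\Lambda<\infty$, then $\chi\le(1-2\kappa)\Lambda-1$ for every $\hat\theta_0$. In particular, $\hat\theta_t\to\theta$ if $\kappa>\kappa^*$.
\item[(ii)] Let $\Gm_t$ be any non-random nondecreasing sequence satisfying \eqref{small}, with $\Lambda\le\infty$. Let $\kappa<1/2$ and $a<(1-2\kappa)\Lambda-1$. Then there is a Gaussian linear model whose score satisfies {\rm(B1)} and {\rm(B2)} for every $\theta$, and in which $\chi>a$ almost surely for Lebesgue almost every $\hat\theta_0$. In particular, if $\kappa<\kappa^*$, the model can be chosen so that $\hat\theta_t$ is unbounded.
\end{description}
\end{Th}

\noindent{\bf Proof.} Put $p=1-2\kappa$.

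(i) We use a time dependent Lyapunov function, as in \cite[Lemma 3.1]{SZ}. Ours mixes the normaliser with a delayed copy of itself. Fix a rational $\ve\in(0,1)$, and define the predictable matrices
\[
G_t=\Gm_{\nu_k}\quad(\nu_k\le t<\nu_{k+1}),\qquad A_t=2\kappa\Gm_t+pG_t .
\]
Then $e^{-\ve}\Gm_t\le G_t\le A_t\le\Gm_t$, so $0\le\Gm_t-A_t\le\ve\Gm_t$. Put $W_t=\Dl_t^TA_t\Dl_t$ and $u=\Dl_{t-1}$. By (B2) and the Cauchy--Schwarz inequality,
\[
u^TA_t\Gm_t^{-1}b_t(u)\le u^Tb_t(u)+\ve\sqrt K\,\mu_t\|u\|_t^2 .
\]
Expanding $W_t$ and using (B2) again, we get
\begin{align*}
\Et W_t\le W_{t-1}&+\{2\kappa\,u^TH_tu+2u^Tb_t(u)\}+p\,u^T(G_t-G_{t-1})u\\
&+(2\ve\sqrt K+K\mu_t)\mu_t\|u\|_t^2+K\mu_t .
\end{align*}
The expression in braces is nonpositive by (B1). With $j_t=e^{\rho(G_{t-1},G_t)}-1$ we have $u^T(G_t-G_{t-1})u\le j_tW_{t-1}$. Also $\|u\|_t^2\le(1+\mu_t)e^\ve W_{t-1}$. Hence
\[
\Et W_t\le(1+pj_t+c_t\mu_t)W_{t-1}+K\mu_t,
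\]
where $c_t=\ve+(2\ve\sqrt K+K\mu_t)(1+\mu_t)e^\ve$.

Let $\Pi_t=\prod_{s\le t}(1+pj_s+c_s\mu_s)$. Since $c_t\ge\ve$, we have $\ve\mu_t/\Pi_t\le1/\Pi_{t-1}-1/\Pi_t$, and so $\sum_t\mu_t/\Pi_t<\infty$. By Lemma A1(a), $W_t/\Pi_t$ converges.

Now $j_t=0$ except at the times $\nu_k$, while $j_{\nu_k}\to e^\ve-1$ and $\limsup c_t\le C\ve$. By \eqref{block}, eventually
\[
\log\Pi_t\le(p+C\ve)\,k\ve\qquad(\nu_k\le t<\nu_{k+1}),
\]
with $C$ depending only on $K$ and $m$. Since $\|\Dl_t\|^2\le e^\ve W_t/\lmin(\Gm_t)$ and $\lmin(\Gm_t)\ge\lmin(\Gm_{\nu_k})$, it follows that $\chi\le(p+C\ve)\Lambda-1$. Let $\ve\to0$.

\medskip
(ii) We prescribe a trajectory that follows the direction in which $\Gm_t$ grows fastest, and then find a model that produces it. Choose $\ve$, and then $\delta\in(0,\min(\ve/4,1/2))$, such that $p'=p(1-4\delta/\ve)-4m\delta$ is positive and
\begin{equation}\label{choice}
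p'\limsup_k\frac{k\ve}{\log\lmin(\Gm_{\nu_k})}-1>a .
\end{equation}
Choose $t_0=\nu_{k_0}$ such that $\mu_t\le\delta$ and the inequalities in \eqref{block} hold after $t_0$. The constants below may depend on $\ve$ and $\delta$.

{\it Directions.} We construct vectors $y_t$, $t\ge t_0$, with $\|y_t\|_t=1$, starting from any such $y_{t_0}$. For $k\ge k_0$, let $f_k$ be a unit eigenvector for $\lmin(\Gm_{\nu_k})$, and let $g_k$ maximise $g^T\Gm_{\nu_{k+1}}g/g^T\Gm_{\nu_k}g$. By \eqref{block} there are times $\nu_k<s_k<s_k'<\nu_{k+1}$ such that the sums of $\mu_t$ over $(\nu_k,s_k]$ and over $(s_k,s_k']$ both lie in $[\delta,2\delta]$.

During the first interval, turn the direction of $y_t$ to that of $\pm f_k$. During the second, turn it to that of $\pm g_k$. Then keep it fixed until $\nu_{k+1}$. Make each turn along a great circle for the norm $\|\cdot\|_{\nu_k}$, through angles proportional to $\mu_t$. (No turn is needed if $m=1$.) The angle at step $t$ is at most $\pi\mu_t/\delta$. The norms $\|\cdot\|_t$ within a block are uniformly equivalent, and $\Gm_{t-1}\le\Gm_t\le(1+\mu_t)\Gm_{t-1}$. Consequently
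\begin{equation}\label{slow}
\|y_t-y_{t-1}\|_t\le C\mu_t .
\end{equation}

{\it Lengths.} Put $h_t=y_{t-1}^TH_ty_{t-1}\in[0,\mu_t]$, and define
\[
v_{t_0}=1,\qquad v_t=v_{t-1}(1+ph_t-\delta\mu_t),\qquad u_t=v_t^{1/2}y_t .
\]
Then $\log(v_t/v_{t-1})\ge p\log(1+h_t)-2\delta\mu_t$. While the direction is fixed, the logarithms telescope:
\[
\sum_{s_k'<t\le\nu_{k+1}}\log(1+h_t)=\log\frac{g_k^T\Gm_{\nu_{k+1}}g_k}{g_k^T\Gm_{s_k'}g_k}\ge\ve-4\delta .
\]
Together with \eqref{block}, this shows that $\log v_t$ increases by at least $p'\ve$ over each block. Hence $\log v_{s_k}\ge p'k\ve-O(1)$. Moreover $\Gm_{s_k}\le e^{2\delta}\Gm_{\nu_k}$, so
\[
\|u_{s_k}\|^2=\frac{v_{s_k}}{f_k^T\Gm_{s_k}f_k}\ge\frac{e^{-2\delta}v_{s_k}}{\lmin(\Gm_{\nu_k})}.
\]
By \eqref{choice},
\begin{equation}\label{grow}
\limsup_t\frac{\log\|u_t\|^2}{\log\lmin(\Gm_t)}>a .
\end{equation}

{\it The model.} For $t>t_0$ put $z_t=-\Gm_t(u_t-u_{t-1})-\kappa H_tu_{t-1}$. By \eqref{slow}, the definition of $v_t$ and the inequality $H_t\le\mu_t\Gm_t$, we have $z_t^T\Gm_t^{-1}z_t\le C\mu_t^2v_{t-1}$. Also
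\begin{align*}
2u_{t-1}^Tz_t&=\|u_{t-1}\|_t^2-\|u_t\|_t^2+\|u_t-u_{t-1}\|_t^2-2\kappa h_tv_{t-1}\\
&\ge(1+ph_t)v_{t-1}-v_t=\delta\mu_tv_{t-1}.
\end{align*}
Define
\[
F_t=\kappa H_t+\frac{z_tz_t^T}{u_{t-1}^Tz_t},
\]
omitting the last term if $t\le t_0$ or $\mu_t=0$. (If $t>t_0$ and $\mu_t=0$, then $z_t=0$.) Since $zz^T\le(z^T\Gm_t^{-1}z)\Gm_t$ for any $z$, we obtain
\begin{equation}\label{F}
\kappa H_t\le F_t\le C\mu_t\Gm_t .
\end{equation}
By construction, $u_t=(\mathbf 1-\Gm_t^{-1}F_t)u_{t-1}$ for $t>t_0$. For $t\le t_0$ these matrices are invertible, and we use the same relation to define $u_{t_0-1},\dots,u_0$.

Let the $X_t$ be independent $N(F_t^{1/2}\theta,\mathbf 1)$ vectors. The score is $\psi_t(v)=F_t^{1/2}X_t-F_tv$. It has $b_t(u)=-F_tu$ and covariance matrix $F_t$, so \eqref{F} gives (B1) and (B2). Two runs of the recursion on the same data, whose initial values differ by $\lambda u_0$, differ by $\lambda u_t$ at time $t$. By \eqref{grow}, for each realisation, a line parallel to $u_0$ contains at most one initial value with $\chi\le a$. Fubini's theorem completes the proof. $\diamondsuit$

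\begin{rem}{\rm
For $m\ge2$, Theorem 3.1 is false for every $c>2$. Indeed, take $\kappa=1/c$, and let $\Gm_t$ be diagonal with one entry $(t+1)^\beta$ and the others $t+1$. By \eqref{bounds}, $\Lambda\ge\beta$, so $\kappa<\kappa^*$ for large $\beta$. The unbounded procedure in Theorem 3.3(ii) then satisfies (A1), (A2) and the inequality in (A3), with $B_t=O(t^{-2})$. The boundary cases $c=2$ and $\kappa=\kappa^*$ are not decided here.}
\end{rem}

\section{Special models and examples}

Throughout this section
\begin{equation}\label{reg}
X_t=\theta^Tx_t+\xi_t,
\end{equation}
where $x_t\in\R^m$ is predictable. For $m\ge2$, the function $b_t$ vanishes on a hyperplane for every estimating function considered below, so (C2) cannot hold.

\subsection{Procedures of linear growth}

Let $\phi$ be Lipschitz, with $\phi'\ge\kappa>0$ almost everywhere, $\Et\phi(\xi_t)=0$ and $\Et\phi^2(\xi_t)\le C$. Take
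\[
\psi_t(v)=x_t\phi(X_t-v^Tx_t),\qquad H_t=x_tx_t^T .
\]

\begin{cor}
If \eqref{small} holds, $\Lambda<\infty$ and $\kappa>\frac12(1-1/\Lambda)$, then $\hat\theta_t\to\theta$ for every $\hat\theta_0$. In particular, if the regressors are bounded and $\liminf\lmin(\Gm_t)/t>0$, it suffices that $\kappa>(m-1)/(2m)$.
\end{cor}

\noindent{\bf Proof.}
Put $w=u^Tx_t$. Then $b_t(u)=x_t\Et\{\phi(\xi_t-w)-\phi(\xi_t)\}$, which gives (B1). Condition (B2) follows from $x_t^T\Gm_t^{-1}x_t\le\mu_t$ and $w^2\le\mu_t\|u\|_t^2$. Apply Theorem 3.3(i) with $\min(\kappa,1/2)$ in place of $\kappa$. In the special case, \eqref{bounds} gives $\Lambda\le m$. $\diamondsuit$

\medskip
Here are three values of $\kappa^*$. Each is the exact threshold for the class of all estimating functions satisfying (B1) and (B2).

(a) Suppose that \eqref{small} holds and that $\Gm_t/\gamma_t$ has a positive definite limit for some scalars $\gamma_t$. Then $\rho(\Gm_s,\Gm_t)=\log(\gamma_t/\gamma_s)+o(1)$ as $t\ge s\to\infty$. Hence $\Lambda=1$ and $\kappa^*=0$.

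(b) Let $\Gm_0=\mathbf 1$, and let $x_t$ run cyclically through the coordinate vectors, changing when $t$ is a power of two. All eigenvalues of $\Gm_t$ are of order $t$. On a block without a change, the first inequality in \eqref{rho} is an equality. So at $t=\nu_k$,
\[
m\log t\le(1+o(1))(k\ve+m\ve\log_2t).
\]
Letting $\ve\to0$ and using \eqref{bounds}, we find $\Lambda=m$ and $\kappa^*=(m-1)/(2m)$. Comparison with (a) shows that the growth rates of the eigenvalues do not determine the threshold.

(c) For a polynomial trend, $x_t=x(t)=(1,t,\dots,t^{m-1})^T$. Put $Q(h)=\int_0^{e^h}x(s)x(s)^Tds$. By rescaling, $\rho(\Gm_t,\Gm_{[te^h]})\to\rho(Q(0),Q(h))$. Since $Q'(0)$ has rank one and $\det Q(h)=e^{m^2h}\det Q(0)$, this limit equals $m^2h+O(h^2)$. Also $\lmin(\Gm_t)$ is of order $t$, and $\det\Gm_t$ is of order $t^{m^2}$. Hence $\Lambda=m^2$ and $\kappa^*=\frac12(1-m^{-2})$.

\subsection{Robust stochastic regression}

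Suppose that, given $\cf_{t-1}$, the error $\xi_t$ has a density that is even and nonincreasing on $[0,\infty)$. Suppose also that $P^\theta(|\xi_t|\le M\mid\cf_{t-1})\ge1/2$ for some constant $M$. Neither the density nor $M$ need be known.

Let $\phi$ be odd and continuously differentiable, with $\phi'$ positive, nonincreasing on $[0,\infty)$, and $O(z^{-2})$ at infinity. Examples are $\arctan$ and $\tanh$. Put $\sigma_t=(1+x_t^T\Gm_{t-1}^{-1}x_t)^{1/2}$ and $\tilde x_t=x_t/\sigma_t$, and use \eqref{rec} with
\begin{equation}\label{newton}
\psi_t(v)=\tilde x_t\,\phi\Big(\frac{X_t-v^Tx_t}{\sigma_t}\Big),\qquad
H_t(v)=\tilde x_t\tilde x_t^T\,\phi'\Big(\frac{X_t-v^Tx_t}{\sigma_t}\Big).
\end{equation}
This is a recursive Newton method with the observed Hessian. Standardising the residual is an idea from robust filtering (see Masreliez and Martin \cite{MM}). Define
\[
J_t=\inf_{\|y\|=1}\sum_{s\le t}\min\{1,(y^Tx_s)^2\},\qquad R_t=3+\sum_{s\le t}\|x_s\|^2 .
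\]

\begin{cor}
Let $r>1$. If $J_t/(\log R_t)^r\to\infty$, then for every $\hat\theta_0$
\[
\|\hat\theta_t-\theta\|^2=O\big((\log R_t)^r/J_t\big)\to0 .
\]
If $\Et|\xi_t|^{2\delta}\le C$ for some $\delta\in(0,1]$, the same holds with $r=1$.
\end{cor}

For bounded regressors, $J_t$ is of the order of $\lmin(\sum_{s\le t}x_sx_s^T)$. The case $r=1$ then gives the condition and the rate of Lai and Wei, with a moment of any positive order in place of a moment of order above two.

\medskip\noindent{\bf Proof.}
Write $w=u^T\tilde x_t$, $\xi=\xi_t/\sigma_t$ and $\ell_t=\tilde x_t^T\Gm_{t-1}^{-1}\tilde x_t=1-\sigma_t^{-2}$. Since $\sigma_t\ge1$ is predictable, $\xi$ inherits the assumptions on $\xi_t$.

We have $d_t(u)=wh(w)$, where $h(w)=\Et\phi(w-\xi)$ is odd. The derivative $h'$ is the convolution of two nonnegative even functions that are nonincreasing on $[0,\infty)$. It is therefore of the same kind (Wintner's theorem; write each function as a mixture of indicators of symmetric intervals). Also $h'(w)\ge\frac12\phi'(M+|w|)$. With $c_0=\frac12\phi'(M+1)$ it follows that
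\begin{equation}\label{d}
d_t(u)\ge w^2h'(w)=\Et u^TH_t(\theta+u)u,\qquad d_t(u)\ge c_0\min(w^2,|w|).
\end{equation}
In particular (A1) holds.

Let $\bar\phi=\sup|\phi|$. The second term of $S_t(u)$ is at most $\bar\phi^2\ell_t$. Choose $w_0\ge1$ with $c_0w_0\ge2\bar\phi^2$. If $|w|\ge w_0$, then $\bar\phi^2\ell_t\le d_t(u)/2$. If $|w|\le w_0$, then
\[
n_t(u)=\Et\frac{\ell_t\phi'(\xi-w)}{1+\ell_t\phi'(\xi-w)}\ge\frac{\phi'(M+w_0)}{2(1+\phi'(0))}\,\ell_t .
\]
Hence, for a constant $K$ and all $u$,
\begin{equation}\label{lev}
\bar\phi^2\ell_t\le\tfrac12d_t(u)+Kn_t(u).
\end{equation}
Together with \eqref{d}, this gives (A3) with $c=3/2$ and $B_t=0$.

Next we verify (A4), with $q=1+\delta$, under the moment assumption. We use Remark 3.3. If $|w|\le1$, then $Z_t(u)^2\le C(w^2+\ell_t)$, and \eqref{d} and \eqref{lev} apply. If $|w|>1$, we centre at $2w\phi(-w)$. Monotonicity and the moment assumption show that the conditional density of $\xi$ satisfies $g(z)\le C|z|^{-1-2\delta}$. Splitting according to whether $|\xi|\le|w|/2$, we get
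\begin{align*}
\Et\{w^2\phi'(\xi-w)\}^q&\le|w|^{2q}\Big\{\phi'(w/2)^q+g(w/2)\int(\phi')^q\Big\}\le C|w|,\\
\Et|w\{\phi(\xi-w)-\phi(-w)\}|^q&\le C|w|^q\,\Et\min(1,|\xi/w|)^\delta\le C|w| .
\end{align*}
The remaining term of $Z_t(u)$ is bounded, and $d_t(u)\ge c_0|w|$. So (A4) holds.

It remains to check (A2). Let $I_s$ be the indicator of $\{|\xi_s|\le M\}$. If $|w|\ge1$, then $d_s(u)\ge c_0$. If $|w|\le1$ and $I_s=1$, then $\phi'(\xi-w)\ge c_0$. So for every $u$,
\[
d_s(u)+y^TH_s(\theta+u)y\ge c_0I_s\min\{1,(y^T\tilde x_s)^2\}.
\]
The right side is at least $\frac12c_0I_s\min\{1,(y^Tx_s)^2\}$ unless $\ell_s>1/2$. By \eqref{lev} and Theorem 3.2, the number of $s\le t$ with $\ell_s>1/2$ is $O(N_t^r)$. Since $\phi'$ is bounded, $N_t=O(\log R_t)$. Lemma A2(b) now gives
\[
\Phi_t(\R^m)\ge\frac{c_0}{32}J_t-O\big((\log R_t)^r\big),
\]
and Theorem 3.1 applies. $\diamondsuit$

\subsection{AR(m) process}

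Let $x_t=(X_{t-1},\dots,X_{t-m})^T$ in \eqref{reg}. Suppose that the $\xi_t$ are i.i.d., independent of $x_1$, and have a density that is even and nonincreasing on $[0,\infty)$. Call the process non-explosive if all roots of $z^m-\theta_1z^{m-1}-\dots-\theta_m$ lie in the closed unit disc. Roots of any multiplicity on the unit circle are allowed.

\begin{cor}
Suppose that the process is non-explosive and that $E(\log^+|\xi_1|)^r<\infty$ for some $r>1$. Then the procedure \eqref{newton} is strongly consistent for every $\hat\theta_0$. If $|\xi_1|$ has a moment of some positive order, then $\|\hat\theta_t-\theta\|^2=O(t^{-1}\log t)$.
\end{cor}

\noindent{\bf Proof.}
For $s>m$,
\[
x_s-\sum_{j=1}^m\theta_jx_{s-j}=\zeta_s:=(\xi_{s-1},\dots,\xi_{s-m})^T .
\]
Hence, for $\|y\|=1$,
\[
\frac{(y^T\zeta_s)^2}{1+\|\zeta_s\|^2}\le\min\{1,(y^T\zeta_s)^2\}\le C\sum_{j=0}^m\min\{1,(y^Tx_{s-j})^2\}.
\]
The averages of $\zeta_s\zeta_s^T/(1+\|\zeta_s\|^2)$ have a positive definite limit by the ergodic theorem. Therefore, whatever the value of $\theta$,
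\begin{equation}\label{J}
\liminf_tJ_t/t>0 .
\end{equation}
In the non-explosive case the powers of the companion matrix grow at most polynomially, so
\[
\log R_t=O\big(\log t+\max_{s\le t}\log^+|\xi_s|\big).
\]
By the Borel--Cantelli lemma this is $o(t^{1/r})$ under the first moment assumption, and $O(\log t)$ under the second. Apply Corollary 4.2. $\diamondsuit$

\subsection{An explicit example}

Suppose that the innovations in Section 4.3 have the Student density $g$ with $\alpha$ degrees of freedom. Put
\[
\omega(z)=\frac{\alpha+1}{\alpha+z^2},\qquad i=\frac{\alpha+1}{\alpha+3}.
\]
With $z=X_t-v^Tx_t$, the score is $\psi_t(v)=x_t\,z\,\omega(z)$, and the one-step Fisher information is $i\,x_tx_t^T$. The corresponding recursion for $m=1$ is the subject of \cite[Section 4.4]{S}, where consistency for $|\theta|\ge1$ is left undecided. We keep the score and take
\begin{equation}\label{stud}
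H_t(v)=i\,\omega(X_t-v^Tx_t)\,x_tx_t^T .
\end{equation}
The factor $\omega$ is the weight in the EM algorithm for this model (see \cite{LLT}, and \cite{CM} for on-line EM). Since $E\omega(\xi_t)=1$, the matrix $\Et H_t(\theta)$ is still the one-step Fisher information.

\begin{prop}
{\rm(a)} Let $\alpha\ge1$. The recursion with increments \eqref{stud} is strongly consistent, for every $\hat\theta_0$, if the process is non-explosive. In that case $\|\hat\theta_t-\theta\|^2=O(t^{-1}\log t)$ when $\alpha>1$. If $m=1$, the recursion is strongly consistent for every $\theta\in\R$ and every $\hat\theta_0$.

{\rm(b)} Let $m=1$ and $X_0\ne0$, and suppose that $|\theta|\ge1$ or $\alpha<2$. For the recursion \eqref{old} normalised by the conditional Fisher information, or by any positive multiple of it,
\[
P^\theta(\hat\theta_t\to\theta)\to0\qquad\mbox{as }|\hat\theta_0|\to\infty .
\]
\end{prop}

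\noindent{\bf Proof.}
(a) Put $w=u^Tx_t$ and $\beta=(\alpha-1)/2\ge0$, so that $g=C\omega^{1+\beta}$. We have $d_t(u)=wE\{(w-\xi)\omega(w-\xi)\}$, where the expectation is over $\xi$ with density $g$. Symmetrising under $z\mapsto w-z$, we find that $d_t(u)-\frac12w^2E\omega(w-\xi)$ equals
\[
\frac C4\int\{(w-z)^2-z^2\}\{\omega(z)^\beta-\omega(w-z)^\beta\}\,\omega(z)\omega(w-z)\,dz .
\]
The integrand is nonnegative. Hence, for some $c_1>0$,
\[
\Et u^TH_t(\theta+u)u\le2i\,d_t(u),\qquad d_t(u)\ge c_1\min(1,w^2).
\]
Since $z^2\omega(z)\le\alpha+1$, we also have $\psi_t\psi_t^T\le(\alpha+3)H_t$. Thus (A1) holds, and (A3) holds with $c=2i<2$, $K=\alpha+3$ and $B_t=0$.

Let $\alpha>1$ and $q=\min\{2,(\alpha+1)/2\}$. For $|w|\le1$ we have $\Et Z_t(u)^2\le C\{w^2+n_t(u)\}$. For $|w|>1$ we have $|Z_t(u)|\le C\{1+w^2\omega(\xi_t-w)\}$, and so
\[
\Et|Z_t(u)|^q\le C\{1+|w|^{2q}g(w/2)\}\le C .
\]
By Remark 3.3, (A4) holds when $\alpha>1$.

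Considering $|w|\ge1$ and $|w|\le1$ as in Section 4.2, we obtain, for some $c_2>0$ and all $u$,
\begin{equation}\label{low}
d_s(u)+y^TH_s(\theta+u)y\ge c_2I_s\min\{1,(y^Tx_s)^2\}.
\end{equation}
In the non-explosive case $N_t=O(\log R_t)=O(\log t)$. Lemma A2(b) and \eqref{J} then give $\liminf\Phi_t(\R^m)/t>0$, and Theorem 3.1 applies.

Now let $m=1$ and let $\theta$ be arbitrary. By \eqref{low}, \eqref{J} and Lemma A2(a), $\Phi_t(\R)\to\infty$. In view of \eqref{Phi} and Theorem 3.2, $\Gm_t$ cannot be bounded. Theorem 3.2 then gives $\Dl_t^2=O(\Gm_t^{-1}\log^2\Gm_t)\to0$.

(b) Put $T_t=\sum_{s\le t}X_{s-1}^2$. Since $z\omega(z)$ is bounded,
\[
\sup_t|\hat\theta_t-\hat\theta_0|\le C\sum_t|X_{t-1}|/T_t .
\]
The right side does not depend on $\hat\theta_0$, so it suffices to prove that it is finite. By the Cauchy--Schwarz inequality and the bound $\sum_{t>n}X_{t-1}^2/T_t^2\le1/T_n$, the terms with $2^k<t\le2^{k+1}$ contribute at most $C(2^k/T_{2^k})^{1/2}$. It is therefore enough to find $\delta>0$ such that $T_{2^k}\ge2^{(1+\delta)k}/C$ eventually.

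If $\alpha<2$, choose $\delta$ with $\alpha(1+\delta)<2$. The Borel--Cantelli lemma gives $\max_{s<t}\xi_s^2\ge t^{1+\delta}$ eventually. Also $\xi_s^2\le(1+\theta^2)T_t$ for $s<t$, which proves the claim in this case.

If $|\theta|\ge1$, apply Lemma A1(c) to $X_t=\theta^tX_0+\sum_{s\le t}\theta^{t-s}\xi_s$. It gives $P^\theta(|X_t|\le x)\le Cx/\sqrt t$ for $x\ge1$. So the expected number of $t\in[2^{k-1},2^k)$ with $|X_t|\le2^{k/4}$ is at most $C2^{3k/4}$. By Markov's inequality and the Borel--Cantelli lemma, this number is eventually below $2^{k-2}$. Hence $T_{2^k}\ge2^{3k/2}/4$ eventually. $\diamondsuit$

\begin{rem}{\rm
In \cite[Section 4.4]{S}, consistency for $|\theta|<1$ is stated without a restriction on $\alpha$. The argument there uses a finite variance, and part (b) shows that a restriction is needed. For non-explosive processes with $\alpha<1$, Corollary 4.3 provides a consistent procedure. Explosive processes with $m\ge2$ are not covered by our examples.}
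\end{rem}

\bigskip
\begin{center}{\large\bf APPENDIX A}\end{center}

\noindent{\bf Lemma A1.}
{\it {\rm(a)} Let $Y_t\ge0$ be adapted, and let $a_t,a_t'\ge0$ be predictable with $\sum_t(a_t+a_t')<\infty$. If $\Et Y_t\le(1+a_t)Y_{t-1}+a_t'$, then $Y_t$ has a finite limit.

{\rm(b)} If $\eta_t$ is adapted, $\Et\eta_t=0$ and $\sum_t\Et\min(\eta_t^2,|\eta_t|)<\infty$, then $\sum_t\eta_t$ converges.

{\rm(c)} Suppose that each of $t$ independent random variables falls in any interval of length one with probability at most $1-\gamma<1$. Then their sum falls in any such interval with probability at most $C(\gamma t)^{-1/2}$.}

\medskip
These facts are standard. Part (a) is due to Robbins and Siegmund \cite{RS}. For (b) see \cite[Ch.~VII, \S5]{Sh}. Part (c) is the Kolmogorov--Rogozin inequality; see \cite{P}.

\bigskip\noindent{\bf Lemma A2.}
{\it {\rm(a)} If $\zeta_t\in[0,1]$ is adapted, then $\sum_{s\le t}E_{s-1}\zeta_s\le2\sum_{s\le t}\zeta_s+O(1)$.

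{\rm(b)} Let $I_t\in\{0,1\}$ be adapted with $\Et I_t\ge1/2$, and let $x_t$ be predictable. With $J_t$ and $R_t$ as in Section 4.2,
\[
\inf_{\|y\|=1}\sum_{s\le t}I_s\min\{1,(y^Tx_s)^2\}\ge\frac{J_t}{16}-O(\log R_t).
\]}

\noindent{\bf Proof.}
(a) Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_{s\le t}(\frac12E_{s-1}\zeta_s-\zeta_s)$ is a nonnegative supermartingale. It is therefore bounded almost surely.

(b) We use the method of mixtures (see Robbins \cite{R}). Put $f_s(y)=\min\{1,(y^Tx_s)^2\}$. As in (a),
\[
M_t(y)=\exp\sum_{s\le t}\big(\tfrac14-I_s\big)f_s(y)
\]
is a nonnegative supermartingale for each $y\in\R^m$. So is its integral over the ball $\|y\|\le2$, and this integral is thus bounded almost surely.

Let $\|y\|=1$ and $\|y'-y\|\le R_t^{-1/2}$. Then $f_s(y')\le2f_s(y)+2\{(y-y')^Tx_s\}^2$, and the same holds with $y$ and $y'$ interchanged. Also $\sum_{s\le t}\{(y-y')^Tx_s\}^2\le1$. Hence
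\[
\log M_t(y')\ge\frac18\sum_{s\le t}f_s(y)-2\sum_{s\le t}I_sf_s(y)-3 .
\]
These points $y'$ fill a ball of volume $CR_t^{-m/2}$. So the right side is at most $\frac m2\log R_t+O(1)$, uniformly in $y$, and the claim follows. $\diamondsuit$

\end{document}
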